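\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\CV}{\mathrm{CVaR}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}

\title{Risk-Averse Multi-Armed Bandits with Risk-Averse Experts: Sharp Causal Bounds and Constant Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a multi-armed bandit (MAB) learner that maximizes Conditional Value at Risk (CVaR) at level $\alpha$ and holds the log of an expert whose contexts were not recorded. Existing CVaR causal bounds allow any logging policy, so they never use the fact that the expert is good. We ask what the log reveals when the expert maximizes CVaR at level $\beta$ in each context, exactly or up to a known average regret. We first obtain the sharp bounds from a greedy rule that pairs the lowest logged rewards with the highest. We then show that the joint identified set of all arms is an explicit polytope, and give an algorithm that has constant regret whenever the best arm is unique and some consistent algorithm has constant regret. For an optimal deterministic expert, bounds that ignore expertise fall below the best arm's value for at most $\lceil1/\min\{\alpha,\beta\}\rceil-1$ arms, even if the context distribution is known, and this number is attained. The sharp bounds can do so for every suboptimal arm, unless both agents are risk-neutral. Finally, a three-arm example shows that the expert's risk aversion couples the arms, so that constant regret can be possible where no per-arm bounds provide it.
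\end{abstract}

\section{Introduction}
Multi-armed bandit (MAB) algorithms are often deployed where an expert has already been making decisions. A mobile health application, for instance, may inherit a clinician's record of treatments and outcomes without the patient information behind each choice. The missing contexts are unobserved confounders, so the record only bounds the value of each treatment. When rare bad outcomes matter, this value is commonly measured by Conditional Value at Risk (CVaR) \cite{ru,tamkin}.

Zhang and Bareinboim \cite{zb} clip upper confidence bound (UCB) indices at causal bounds of the type found in \cite{manski,tp}. Shen, Dunn and Zavlanos \cite{sdz} extend this method to CVaR and use the context distribution as in \cite{lp}. In their analysis, an arm is pulled a bounded number of times if its upper causal bound is below the best arm's value. Later work derives tight bounds for a known confounder distribution \cite{zhang} and computes bounds under general constraints \cite{gong}. These bounds do not assume that the expert chooses well.

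That assumption has been used for risk-neutral agents. Manski \cite{manski} considers selection of the treatment with the larger outcome, and Sharma et al.\ \cite{sharma} bound arm means from the log of an oracle that maximizes the conditional mean. Related identification results for expected utility appear in \cite{gs}. Such arguments average the expert's optimality over contexts. This fails for CVaR, because a criterion that is nonlinear in probabilities can give information a negative value \cite{wakker}. An expert can pick the best arm in every context and still lose to a fixed arm.

Here we determine what the log of a risk-averse expert reveals and how much exploration it saves. Theorem~\ref{th:sharp} gives the sharp CVaR bounds for every pair of risk levels and every budget on the expert's regret. Theorem~\ref{th:poly} gives the joint identified set, and Theorem~\ref{th:regret} characterizes constant regret. Theorem~\ref{th:count} shows that no refinement of the earlier bounds can match these results while ignoring expertise. For example, suppose that both agents use the level $0.75$ of the experiments in \cite{sdz} and that the expert is optimal and deterministic. Bounds that ignore expertise then meet the constant-regret condition for at most one arm, whereas ours can meet it for all suboptimal arms.

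We are not aware of earlier causal bounds for a CVaR-optimal expert. The closest works are \cite{sdz}, which has risk aversion without expertise, and \cite{sharma}, which has expertise without risk aversion. Several of our tools come from Bayesian persuasion \cite{kg}. Receivers with nonlinear preferences are treated in \cite{ail,chen}, and our merging of contexts is a revelation-principle argument of the kind studied there. Reductions to two-point distributions appear in \cite{ail,kcw}, and the pairing of opposite extremes appears in \cite{kcw}. The principle that constant regret requires the best arm to certify itself comes from structured bandits \cite{gl,lm}.

Section~\ref{sec:prob} states the problem. Section~\ref{sec:method} derives the bounds and the algorithm, and Section~\ref{sec:regret} analyzes regret. Section~\ref{sec:ex} works through an example, and Section~\ref{sec:conc} concludes.

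\section{Problem Definition}\label{sec:prob}
There are $K\ge2$ arms. Rewards lie in a known set $\cY$ of $m$ values, with minimum $0$ and maximum $U>0$. Let $\delta_y$ be the point mass at $y$. For a nonnegative measure $q$ on $\cY$, write $|q|$ for its mass and
\[
s_\nu(q)=\textstyle\sum_y q(y)(\nu-y)^+
\]
for its shortfall below $\nu$. The CVaR of a law $G$ at level $\tau\in(0,1]$ is \cite{ru}
\begin{equation}\label{eq:cvar}
\CV_\tau(G)=\max_{\nu\in\cY}\Big\{\nu-\frac{s_\nu(G)}{\tau}\Big\}
=\frac1\tau\int_0^\tau G^{-1}(u)\,du,
\end{equation}
where $G^{-1}$ is the quantile function. By \eqref{eq:cvar}, it is convex in $G$ and nondecreasing in $\tau$. It is at most the mean, and for $\tau<1$ equality holds only for point masses. It is also $(U/\tau)$-Lipschitz in the supremum distance $\|\cdot\|$ between distribution functions.

A \emph{model} consists of finitely many contexts $c$ with probabilities $p_c>0$, reward laws $F_{x|c}$, and an expert policy $e(c)\in[K]$. Put $R_c=F_{e(c)|c}$. The expert has risk level $\beta\in(0,1]$, and its regret in context $c$ is
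\[
r_c=\max_x\CV_\beta(F_{x|c})-\CV_\beta(R_c).
\]
The \emph{log} is the joint law of the expert's action and reward,
\[
P_x=\textstyle\sum_{c:\,e(c)=x}p_cR_c,\qquad x\in[K].
\]
As in \cite{sdz}, the learner knows this law. It also knows $\beta$ and a budget $\eta\ge0$. A model is \emph{admissible} if it produces the given log and $\sum_cp_cr_c\le\eta$. Thus $\eta=0$ describes an optimal expert, while $\eta\ge U$ imposes no restriction. Unless stated otherwise, the contexts and their probabilities are unknown. A randomized expert is then covered by including its random choice in the context.

When the learner pulls arm $x$, it receives an independent draw from $F_x=\sum_cp_cF_{x|c}$. Let $\rho=\CV_\alpha$ with $\alpha\in(0,1]$, let $\mu^*=\max_x\rho(F_x)$, and let $\Delta_x=\mu^*-\rho(F_x)$. The CVaR regret of \cite{tamkin,sdz} is
\[
R_n^\alpha=\textstyle\sum_x\Delta_x\,\E[T_x(n)],
\]
where $T_x(n)$ counts the pulls of $x$ in $n$ rounds. An algorithm is \emph{consistent} on a set of bandits if, on each of them, $R_n^\alpha=o(n^a)$ for all $a>0$. The \emph{identified set} $\cF$ consists of the tuples $F=(F_1,\dots,F_K)$ of admissible models. The \emph{sharp bounds} are $l_x=\inf_{\cF}\rho(F_x)$ and $h_x=\sup_{\cF}\rho(F_x)$.

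\begin{problem}
Compute $l_x$, $h_x$ and $\cF$ from the log. Determine when an algorithm that is consistent on $\cF$ can have constant regret, and how much is lost by ignoring the expert's quality.
\end{problem}

\section{Transfer Learning from a Risk-Averse Expert}\label{sec:method}
We first bound each arm separately. We then describe the arms jointly and use both descriptions in an online algorithm.

\subsection{Sharp Causal Bounds}
In context $c$, the value $\CV_\beta(R_c)$ limits how good an unchosen arm can be. We therefore need the most favorable way to split the log into contexts. For $\nu\in\cY$ and a nonnegative measure $q$, define
\begin{equation}\label{eq:D}
D_\nu(q)=\inf\textstyle\sum_i\lambda_i\big(\nu-\CV_\beta(R_i)\big)^+,
\end{equation}
where the infimum is over finite decompositions $q=\sum_i\lambda_iR_i$ into laws $R_i$ with weights $\lambda_i>0$. We call the sum the \emph{cost} of the decomposition. For $y<\nu<z$, the \emph{balanced pair} is
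\[
Q_{yz}=a\delta_y+(1-a)\delta_z,\qquad a=\beta\,\frac{z-\nu}{z-y}.
\]
Since $a<\beta$, it satisfies $\CV_\beta(Q_{yz})=\nu$.

\begin{lemma}[Greedy pairing]\label{lem:pair}
Apply the following step while $q$ has mass both below and above $\nu$: let $y$ and $z$ be the smallest and largest points of its support, and subtract the largest multiple of $Q_{yz}$ that leaves $q$ nonnegative. If $q'$ is the final measure, then $D_\nu(q)=s_\nu(q')$. The subtracted pairs and the atoms of $q'$ form an optimal decomposition with at most $m$ components.
\end{lemma}
\begin{proof}
We first show that point masses and balanced pairs suffice. Let
\[
\Phi_v(q)=v|q|-s_v(q)/\beta,
\]
which is linear in $q$. Given a component $R$, choose $v\in\cY$ with $\CV_\beta(R)=\Phi_v(R)$. The laws $R'$ with $\Phi_v(R')=\Phi_v(R)$ form a polytope whose vertices have at most two atoms, and they all satisfy $\CV_\beta(R')\ge\CV_\beta(R)$. Splitting $R$ into these vertices does not raise the cost.

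Now let $R$ have two atoms $y<z$. If $y\ge\nu$, splitting it into point masses costs nothing. If $z\le\nu$, this split costs $\nu$ minus the mean of $R$, which is at most $\nu-\CV_\beta(R)$. Suppose $y<\nu<z$. Either $R$ is a mixture of $Q_{yz}$ and $\delta_z$, which both cost nothing, or $R=\theta Q_{yz}+(1-\theta)\delta_y$. In the latter case, convexity gives $\nu-\CV_\beta(R)\ge(1-\theta)(\nu-y)$, and the right side is the cost after splitting.

Next we write the problem as a linear program. Using point masses alone costs $s_\nu(q)$. Using $Q_{yz}$ with weight $\lambda$ saves $w_{yz}=\lambda a(\nu-y)$ and consumes mass $\lambda(1-a)=(A_z+B_y)w_{yz}$ at $z$, where
\[
A_z=\frac1{\beta(z-\nu)},\qquad B_y=\frac{1-\beta}{\beta(\nu-y)}.
\]
Hence $s_\nu(q)-D_\nu(q)$ is the value of
\begin{align*}
\max_{w\ge0}\ \textstyle\sum_{y,z}w_{yz}\quad\text{s.t.}\quad
&\textstyle\sum_zw_{yz}\le(\nu-y)q(y),\\
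&\textstyle\sum_y(A_z+B_y)w_{yz}\le q(z),
\end{align*}
with a row for each $y<\nu$ and a column for each $z>\nu$ in the support of $q$. If there is no row or no column, the lemma holds.

Otherwise let $y_0$ and $z_0$ be the extreme support points, so that $B_{y_0}\le B_y$ and $A_{z_0}\le A_z$. Among optimal solutions, take one with the largest $w_{y_0z_0}$. Suppose that this entry by itself exhausts neither its row nor its column. Increase it by a small $\varepsilon>0$, and restore feasibility as follows.
\begin{itemize}
\item If row $y_0$ was tight, decrease a positive entry $w_{y_0z}$ with $z\ne z_0$ by $\varepsilon$.
\item If column $z_0$ was tight, decrease a positive entry $w_{yz_0}$ with $y\ne y_0$ by
$\varepsilon'=\varepsilon\frac{A_{z_0}+B_{y_0}}{A_{z_0}+B_y}\le\varepsilon$.
\item If both were tight, also increase $w_{yz}$ by $\varepsilon'$.
\end{itemize}
In the last case, all row sums and the load of column $z_0$ are unchanged. The load of column $z$ changes by
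\begin{multline*}
\varepsilon'(A_z+B_y)-\varepsilon(A_z+B_{y_0})\\
=-\varepsilon\,\frac{(A_z-A_{z_0})(B_y-B_{y_0})}{A_{z_0}+B_y}\le0.
\end{multline*}
In every case the new solution is feasible and its objective is no smaller, which contradicts the choice of $w$. So some optimal solution agrees with the first greedy step. What remains is the same program for the residual measure. Each step removes a support point, so induction proves both optimality and the count of components.
\end{proof}

\begin{theorem}[Sharp bounds]\label{th:sharp}
For every log and all $\alpha,\beta,\eta$, we have $l_x=\rho\big(P_x+(1-|P_x|)\delta_0\big)$ and
\begin{equation}\label{eq:h}
h_x=\max_{\nu\in\cY}\Big\{\nu-\frac{s_\nu(P_x)}{\alpha}
-\frac\beta\alpha\Big(\sum_{j\ne x}D_\nu(P_j)-\eta\Big)^{\!+}\Big\}.
\end{equation}
Both bounds are attained. The bounds of all arms can be computed in $O(Km^2)$ arithmetic operations.
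\end{theorem}
\begin{proof}
We always have $F_x\ge P_x$ as measures, which gives the lower bound. It is attained when all unchosen arms pay $0$.

For the upper bound, fix $\nu$ and put $D=\sum_{j\ne x}D_\nu(P_j)$. In an admissible model, \eqref{eq:cvar} and the definition of $r_c$ give
\begin{align}
s_\nu(F_{x|c})&\ge\beta\big(\nu-\CV_\beta(F_{x|c})\big)^+\nonumber\\
&\ge\beta\big(\nu-\CV_\beta(R_c)\big)^+-\beta r_c.\label{eq:key}
\end{align}
The contexts with $e(c)=j$ decompose $P_j$. Summing \eqref{eq:key} with weights $p_c$ over $e(c)\neq x$, and using that shortfalls are nonnegative, we obtain
\begin{equation}\label{eq:short}
s_\nu(F_x)\ge s_\nu(P_x)+\beta(D-\eta)^+.
\end{equation}
By \eqref{eq:cvar}, it remains to attain equality in \eqref{eq:short} for any given $\nu$.

Use one context for each component of the greedy decomposition of each $P_j$, and let the expert choose $j$ there. Give every arm the law of that component, except for arm $x$ in the contexts with $j\ne x$. In such a context, if the component has $\CV_\beta\ge\nu$, let arm $x$ pay $\nu$ surely. This creates neither regret nor shortfall. Otherwise the component is $\delta_y$ with $y<\nu$, so $D>0$, and we give arm $x$ the law
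\[
\beta\theta\,\delta_y+(1-\beta\theta)\,\delta_\nu,\qquad\theta=(D-\eta)^+/D.
\]
The expert's regret in this context is $(1-\theta)(\nu-y)$, and the shortfall of arm $x$ is $\beta\theta(\nu-y)$. By Lemma~\ref{lem:pair}, the weighted totals are $(1-\theta)D\le\eta$ and $\beta(D-\eta)^+$. The model is thus admissible and attains \eqref{eq:short}. Finally, each of the $Km$ values $D_\nu(P_j)$ takes $O(m)$ operations.
\end{proof}

For $\eta\ge U$, formula \eqref{eq:h} reduces to the CVaR version of the bound in \cite{manski,tp}, namely
\begin{equation}\label{eq:b}
b_x=\rho\big(P_x+(1-|P_x|)\delta_U\big).
\end{equation}
For $\alpha=\beta=1$ and $\eta=0$, it gives the expert's mean reward for every arm. The next result controls the error from an estimated log. It also shows that knowing the context distribution adds little when all contexts are rare.

\begin{corollary}\label{cor:stab}
(a) Replacing the log $P$ by $P'$ changes $h_x$ by at most $(U/\alpha)\sum_{j,y}|P_j(y)-P'_j(y)|$.

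(b) If $(p_c)$ and $e$ are revealed to the learner, the sharp upper bound is still at least $h_x-(UKm/\alpha)\max_cp_c$.
\end{corollary}
\begin{proof}
(a) Start from a greedy decomposition. Adding mass $\varepsilon$ as a point mass raises the cost by at most $U\varepsilon$. Removing mass from a point mass, or from the low point of a pair, does not raise it. Removing mass $\varepsilon$ from the high point of $Q_{yz}$ releases low mass of cost $\varepsilon/(A_z+B_y)\le U\varepsilon$. Thus $D_\nu$, like $s_\nu$, is $U$-Lipschitz in $\ell_1$, and \eqref{eq:h} gives the claim.

(b) The extremal model of Theorem~\ref{th:sharp} has at most $Km$ contexts. To each of them in turn, assign unused true contexts with the same expert action for as long as their total mass fits, and give them its reward laws. This leaves at most $\max_cp_c$ of its mass unfilled. In the unassigned contexts with $e(c)=j$, give all arms the normalized remainder of $P_j$. The resulting model is admissible, and its $F_x$ is within $Km\max_cp_c$ of the extremal one.
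\end{proof}

\subsection{Identified Set Constrained MAB}
The best decomposition in Lemma~\ref{lem:pair} depends on $\nu$, but all arms share the same contexts. The following description accounts for this.

\begin{theorem}[Identified set]\label{th:poly}
We have $F\in\cF$ if and only if there are nonnegative measures $q_x^{jv}$ on $\cY$ and numbers $r^{jv}\ge0$ such that, for all $x,j\in[K]$ and $v,\nu\in\cY$,
\begin{gather*}
F_x=\textstyle\sum_{j,v}q_x^{jv},\quad P_j=\sum_vq_j^{jv},\quad|q_x^{jv}|=|q_j^{jv}|,\\
\Phi_\nu(q_x^{jv})\le\Phi_v(q_j^{jv})+r^{jv},\qquad\textstyle\sum_{j,v}r^{jv}\le\eta.
\end{gather*}
In particular, $\cF$ is a polytope and $Km$ contexts suffice. If $\eta=0$, and either $K=2$ or $\beta=1$, then $\cF$ is the product of its projections $\cF_1,\dots,\cF_K$.
\end{theorem}
\begin{proof}
In an admissible model, label each context by $j=e(c)$ and by a point $v$ with $\CV_\beta(R_c)=\Phi_v(R_c)$. Then $\Phi_\nu(F_{x|c})\le\Phi_v(R_c)+r_c$ for all $x$ and $\nu$. Let $q_x^{jv}$ and $r^{jv}$ be the sums of $p_cF_{x|c}$ and $p_cr_c$ over the contexts labeled $(j,v)$. The constraints follow by linearity.

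Conversely, make each $(j,v)$ with $p=|q_j^{jv}|>0$ a context of probability $p$, with expert action $j$ and reward laws $q_x^{jv}/p$. This model produces $P$ and $F$. By \eqref{eq:cvar}, the expert's regret in that context is at most $r^{jv}/p$, so the model is admissible.

For the last claim, take one admissible model $M_x$ for each arm $x$. If $K=2$, combine the contexts of $M_1$ in which the expert chooses $2$ with the contexts of $M_2$ in which it chooses $1$. If $\beta=1$, use one context of mass $|P_j|$ for each logged action $j$, and give arm $x$ its law in $M_x$ conditional on $e(c)=j$. Optimality is preserved here because means are linear. Both constructions are admissible, and in both, each arm $x$ has the same law as in $M_x$.
\end{proof}

For $G\in\cF_x$, define the largest gap that arm $x$ can have once its law is known to be $G$:
\begin{equation}\label{eq:g}
g_x(G)=\max_{j\in[K]}\ \max_{F'\in\cF:\,F'_x=G}\rho(F'_j)-\rho(G)\ \ge0.
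\end{equation}
By \eqref{eq:cvar} and Theorem~\ref{th:poly}, it is computed by $Km$ linear programs of polynomial size, one for each $(j,\nu)$. As a function of $G\in\cF_x$, the value of each program is the upper boundary of a polytope, hence a minimum of finitely many affine functions. Therefore all the $g_x$ are $L$-Lipschitz for some finite $L>0$.

Algorithm~\ref{alg} pulls an arm whose estimated gap \eqref{eq:g} is small. If there is none, it uses a clipped index as in \cite{zb,sdz}. Here $\hat F_x$ is the empirical law of the $T_x$ rewards seen so far from arm $x$, and ties are broken by fixed rules. No arm is eliminated in advance. Indeed, setting $F_{x|c}=R_c$ for all $x$ gives an admissible model with identical arms, so $h_x\ge l_j$ for all $x$ and $j$.

\begin{algorithm}[t]
\caption{Identified set constrained CVaR-UCB}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Risk level $\alpha$, bounds $h_x$, polytope $\cF$.
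\STATE Pull every arm once.
\FOR{$t=K+1,K+2,\dots$}
\STATE For each $x$, let $G_x$ be a point of $\cF_x$ nearest to $\hat F_x$.
\STATE Say that $x$ \emph{passes} if $g_x(G_x)\le T_x^{-1/4}$.
\IF{some arm passes}
\STATE Pull an arm that passes.
\ELSE
\STATE Pull an arm that maximizes the index\\
$\min\big\{h_x,\ \rho(\hat F_x)+\frac U\alpha\sqrt{2\ln t/T_x}\big\}$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}\label{sec:regret}
We now characterize constant regret and compare it with what is possible when expertise is ignored. Implicit constants may depend on the instance but not on $n$. Our lower bounds rest on a standard change of measure.

\begin{lemma}\label{lem:lb}
Let the bandits $F$ and $F'$ differ only on a set $S$ of arms that are suboptimal under $F$, and suppose $\max_x\rho(F'_x)>\max_x\rho(F_x)$. Every algorithm that is consistent on the segment from $F$ to $F'$ satisfies $\sum_{x\in S}\E_F[T_x(n)]=\Omega(\ln n)$.
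\end{lemma}
\begin{proof}
Let $H=(1-\varepsilon)F'+\varepsilon F$, with $\varepsilon>0$ so small that the arms optimal under $F$ are suboptimal under $H$. Let $Z$ be the fraction of the $n$ rounds spent on these arms. For any $[0,1]$-valued function $Z$ of the history, \cite{gms} gives
\[
\textstyle\sum_x\E_F[T_x(n)]\,\mathrm{KL}(F_x\|H_x)\ge\mathrm{kl}(\E_FZ,\E_HZ),
\]
where the binary divergence satisfies $\mathrm{kl}(p,q)\ge p\ln(1/q)-\ln2$. Consistency gives $\E_FZ\to1$ and $\E_HZ=o(n^{a-1})$ for all $a>0$, so the right side is at least $(1-o(1))\ln n$. On the left, the divergence is zero for $x\notin S$ and at most $\ln(1/\varepsilon)$ for $x\in S$.
\end{proof}

\begin{theorem}[Constant regret]\label{th:regret}
Let $F\in\cF$.

(a) Under Algorithm~\ref{alg}, every suboptimal arm satisfies
\[
\E[T_x(n)]\le\begin{cases}O(1),&h_x<\mu^*,\\[2pt]
\dfrac{8U^2\ln n}{\alpha^2\Delta_x^2}+O(1),&h_x\ge\mu^*.\end{cases}
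\]

(b) Let arm $1$ be the unique best arm. If $g_1(F_1)=0$, then Algorithm~\ref{alg} has $R_n^\alpha=O(1)$. Otherwise, every algorithm that is consistent on $\cF$ has $R_n^\alpha=\Omega(\ln n)$.

(c) If in addition $\eta=0$, and either $K=2$ or $\beta=1$, then $g_1(F_1)=0$ exactly when $h_x\le\mu^*$ for all $x\ne1$.
\end{theorem}
\begin{proof}
Draw an infinite reward sequence for each arm in advance, and let $\hat F_{x,k}$ be the empirical law of its first $k$ terms. We use the bound $\Pr(\|\hat F_{x,k}-F_x\|\ge u)\le2e^{-2ku^2}$ from \cite{massart}.

Call the test of arm $x$ at sample size $k$ \emph{wrong} if $x$ passes although $g_x(F_x)>0$, or fails although $g_x(F_x)=0$. Since $F_x\in\cF_x$, we have $\|G_x-F_x\|\le2\|\hat F_{x,k}-F_x\|$. For large $k$, a wrong test therefore implies $2L\|\hat F_{x,k}-F_x\|\ge k^{-1/4}$, which has probability at most $2e^{-\sqrt k/(2L^2)}$. Let $\Lambda$ be the largest sample size at which some test is wrong, or $0$ if there is none. Then $\E\Lambda<\infty$.

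Call round $t$ \emph{bad} if $\|\hat F_{x,k}-F_x\|\ge\sqrt{2\ln t/k}$ for some $x$ and some $k\le t$. This has probability at most $2Kt^{-3}$, so the number $W$ of bad rounds has $\E W<\infty$.

(a) A suboptimal arm has $g_x(F_x)\ge\Delta_x>0$, so it is pulled as a passing arm at most $\Lambda$ times. In a round that is not bad, the index of a best arm is at least $\mu^*$. The index rule can then select $x$ only if $h_x\ge\mu^*$ and $\Delta_x\le(2U/\alpha)\sqrt{2\ln t/T_x}$. Put $a_x=8U^2/(\alpha\Delta_x)^2$ if $h_x\ge\mu^*$, and $a_x=0$ otherwise. On every sample path,
\begin{equation}\label{eq:path}
T_x(t)\le1+\Lambda+W+a_x\ln t.
\end{equation}
Taking expectations proves (a).

(b) Suppose $g_1(F_1)=0$. If the index rule is used in round $t+1$, then arm $1$ has failed its test, so $T_1(t)\le\Lambda$. Adding \eqref{eq:path} over the other arms gives
\[
t\le K(1+\Lambda+W)+\textstyle\sum_{x\ne1}a_x\ln t.
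\]
Hence $t\le2K(1+\Lambda+W)+t_0$ for a deterministic $t_0$, and the expected number of index rounds is finite. The other rounds contain at most $K(1+\Lambda)$ suboptimal pulls, so the regret is bounded.

If $g_1(F_1)>0$, some $F'\in\cF$ has $F'_1=F_1$ and $\max_j\rho(F'_j)>\mu^*$. Since $\cF$ is convex, Lemma~\ref{lem:lb} applies.

(c) This follows from the product structure in Theorem~\ref{th:poly}.
\end{proof}

In particular, let both agents be risk-neutral, with an optimal expert and a unique best arm. Then constant regret is possible only if that arm matches the expert's mean reward, that is, only if the context is worthless.

We next consider bounds that ignore expertise. Call a model a \emph{variant} of the true model if it has the same log, the same $(p_c)$ and the same policy $e$, with no restriction on the expert's regret. Letting arm $x$ pay $U$ whenever $e(c)\ne x$ gives a variant with $\rho(F_x)=b_x$, as defined in \eqref{eq:b}. So for a deterministic expert, every valid upper bound that ignores expertise is at least $b_x$, even if it uses the context distribution. Such a bound can meet the constant-regret condition of \cite{zb,sdz} only when $b_x<\mu^*$.

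\begin{theorem}[Value of expertise]\label{th:count}
Let $\gamma=\min\{\alpha,\beta\}$, let $U-d$ be the expert's mean reward, and let $N$ be the number of arms with $b_x<\mu^*$.

(a) In every admissible model with $\eta<d$,
\[
N<\kappa:=\frac{d}{\gamma(d-\eta)}.
\]
Moreover, an algorithm that is consistent on all variants has $\E[T_x(n)]=\Omega(\ln n)$ for all but at most $\kappa$ suboptimal arms. For $\eta=0$, we always have $N\le\lceil1/\gamma\rceil-1$.

(b) Let $\eta=0$, $m\ge3$ and $\gamma<1$. For every $K\ge\lceil1/\gamma\rceil$, some model has $N=\lceil1/\gamma\rceil-1$.

(c) Let $\eta=0$, $m\ge3$ and $\gamma<1$. For every $K\ge2$, some model has $K-1$ arms with $h_x<\mu^*$, so that Algorithm~\ref{alg} has constant regret.

In (b) and (c), the expert's action can be taken to be the unique optimum in every context.
\end{theorem}
\begin{proof}
(a) For any arm $j$, convexity gives
\[
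\CV_\beta(F_j)\le\textstyle\sum_cp_c\big(\CV_\beta(R_c)+r_c\big)\le U-d+\eta.
\]
Both $\CV_\tau$ and $\tau(U-\CV_\tau)$ are nondecreasing in $\tau$. Using the first fact if $\alpha\le\beta$ and the second if $\alpha>\beta$, we get
\[
\mu^*\le U-\gamma(d-\eta)/\alpha.
\]
Taking $\nu=U$ in \eqref{eq:cvar} gives $b_x\ge U-s_U(P_x)/\alpha$. Thus $b_x\le\mu^*$ implies $s_U(P_x)\ge d/\kappa$, with strict inequality if $b_x<\mu^*$. Since $\sum_xs_U(P_x)=d$, we have $N<\kappa$, and at most $\kappa$ arms have $b_x\le\mu^*$. For each other suboptimal arm, apply Lemma~\ref{lem:lb} with $S=\{x\}$ and $F'_x=P_x+(1-|P_x|)\delta_U$. Every bandit on that segment comes from a variant. If $\eta=0$, then either $\kappa=1/\gamma$, or $d=0$ and every $b_x$ equals $U$.

For (b) and (c), fix $v\in\cY$ with $0<v<U$, an integer $1\le k\le K-1$, and a small $\varepsilon>0$. We use two models. In both, unspecified arms pay $0$ and the expert is optimal.

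\emph{Model I.} For each $x=2,\dots,k+1$, there is a context of mass $\varepsilon$ in which the expert chooses $x$, arm $x$ pays $v$, and arm $1$ has law $\beta\delta_v+(1-\beta)\delta_U$. In one remaining context, the expert chooses arm $1$, which pays $U$. For $x=2,\dots,k+1$, formulas \eqref{eq:cvar}, \eqref{eq:b} and \eqref{eq:h} give, with $\xi=(U-v)\varepsilon/\alpha$,
\begin{gather*}
\rho(F_1)=U-k\beta\xi,\qquad b_x=U-\xi,\\
h_x=U-\big(1+(k-1)\beta\big)\xi.
\end{gather*}
Hence $b_x<\mu^*$ if $k\beta<1$, and $h_x<\mu^*$ if $\beta<1$.

\emph{Model II.} Arm $1$ always pays $v$. Let $Q$ be the balanced pair on $\{0,U\}$ with $\CV_\beta(Q)=v$. For each $x=2,\dots,k+1$, the expert chooses $x$ in two contexts. The first has mass $\varepsilon$, and $x$ has law $Q$ there. The second has mass $\omega\ge0$, and $x$ pays $v$ there. In one remaining context, the expert chooses arm $1$.

If $k\alpha<1$, we may take $\omega=\alpha$. Then $P_x$ has mass above $\alpha$ on $[0,v]$, some of it at $0$, so $b_x<v\le\mu^*$.

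If $\beta=1>\alpha$, take instead $k=K-1$ and $\omega=0$, omitting the second contexts. Every normalized $P_j$ has mean $v$, so Jensen's inequality gives $s_\nu(P_j)\ge D_\nu(P_j)\ge|P_j|(\nu-v)$. Consider the terms of \eqref{eq:h} for $x\ne1$. Those with $\nu<v$ are below $v$. So is the term with $\nu=v$, because $s_v(P_x)>0$. Those with $\nu>v$ are at most $\nu-(\nu-v)/\alpha<v$. Hence $h_x<v\le\mu^*$.

For (b), take $k=\lceil1/\gamma\rceil-1$, and use Model I if $\gamma=\beta$ and Model II otherwise. For (c), take $k=K-1$, and use Model I if $\beta<1$ and Model II otherwise.

Finally, in each context where arm $1$ is not chosen, mix its law with a small amount of $\delta_0$. By convexity, its $\CV_\beta$ there falls below $v$, so the expert's optimum becomes unique. The log is unchanged and $\rho(F_1)$ changes continuously, so the strict inequalities persist.
\end{proof}

\section{Numerical Example}\label{sec:ex}
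This example shows that Theorem~\ref{th:regret}(c) fails for three arms and a risk-averse expert. All numbers are exact. Let $\cY=\{0,1,2,3\}$, $\alpha=\beta=1/2$ and $\eta=0$, and consider the log
\begin{gather*}
P_1=0.12\,\delta_1,\qquad P_2=0.14\,\delta_1,\\
P_3=0.14\,\delta_1+0.48\,\delta_2+0.12\,\delta_3.
\end{gather*}
The true model has one context for each of these five atoms, in which the chosen arm pays the corresponding reward $y$ surely. Where arm $1$ is not chosen, it has law $(\delta_y+\delta_3)/2$. The other unchosen arms pay $0$. Then
\[
F_1=0.26\,\delta_1+0.24\,\delta_2+0.50\,\delta_3,\qquad\mu^*=1.48.
\]
The expert is optimal in every context, yet its rewards have CVaR only $1.20$.

At $\nu=2$, the shortfalls of $P_1,P_2,P_3$ are $0.12,0.14,0.14$. In $P_3$, the greedy rule pairs mass $0.04$ at reward $1$ with mass $0.12$ at reward $3$, so the values of $D_2$ are $0.12,0.14,0.10$. At $\nu=3$, both $s_3$ and $D_3$ take the values $0.24,0.28,0.76$. Table~\ref{tab} lists the resulting bounds.

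\begin{table}[h]
\centering
\caption{True CVaR values and upper causal bounds.}\label{tab}
\begin{tabular}{lccc}
\toprule
&Arm 1&Arm 2&Arm 3\\
\midrule
True value&1.48&0&0.68\\
Bound $b_x$ ignoring expertise&2.52&2.44&1.72\\
Sharp bound $h_x$&1.52&1.50&1.46\\
Bound once $F_1$ is known&1.48&1.46&1.46\\
\bottomrule
\end{tabular}
\end{table}

The bounds $b_x$ exceed $\mu^*$ for every arm. The sharp bounds settle arm $3$, but $h_2>\mu^*$. By Lemma~\ref{lem:lb}, an algorithm that is consistent on all bandits obeying the intervals $[l_x,h_x]$ pulls arm $2$ a logarithmic number of times.

Now consider any admissible model whose tuple $F'$ has $F'_1=F_1$. Then
\[
s_3(F'_1)=0.76=s_3(P_1)+\tfrac12\big(s_3(P_2)+s_3(P_3)\big).
\]
By \eqref{eq:key} with $\nu=3$, this forces $\CV_{1/2}(R_c)$ to equal the mean of $R_c$ whenever $e(c)\ne1$. Since $P_1$ has a single atom, every $R_c$ is therefore a point mass. Applying \eqref{eq:key} to arm $2$ now gives
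\[
s_\nu(F'_2)\ge s_\nu(P_2)+\tfrac12\big(s_\nu(P_1)+s_\nu(P_3)\big)
\]
for all $\nu$, and so $\rho(F'_2)\le\max\{0,1,1.46,1.44\}<\mu^*$. Hence $g_1(F_1)=0$, and Algorithm~\ref{alg} has constant regret. The rewards of arm $1$ rule out the pairing that arm $2$ would need in order to be best.

\section{Conclusion}\label{sec:conc}
We derived the sharp CVaR bounds and the joint identified set for the confounded log of a risk-averse expert, and characterized when they allow constant regret. For an optimal deterministic expert, bounds that ignore expertise meet the constant-regret condition for fewer than $1/\min\{\alpha,\beta\}$ arms. The sharp bounds can meet it for all suboptimal arms as soon as either agent is risk-averse. Our regret results assume finitely many rewards and exact knowledge of the log, $\beta$ and $\eta$. We have not optimized the coefficient of $\ln n$, and when the contexts are known to be few, our bounds remain valid but need not be sharp.

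\end{document}
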